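# Convergence of Half-Quadratic Reconstruction for General Edge-Preserving Potentials

Claude

*Autonomous unpublished manuscript*

***Abstract*—The half-quadratic algorithm ARTUR is defined for every edge-preserving potential, but its original theorem gives convergence of the images only for convex ones. Later nonconvex results assume isolated critical points or a Kurdyka–Łojasiewicz inequality. In this paper, we assume neither, and require that the observation and difference operators have no common null vector. If the observation operator is injective, the images converge geometrically, from every initial guess, for almost all data. If moreover the potential is $C^\infty$, the data for which convergence can fail have Hausdorff codimension at least two. For a $C^\infty$ potential and an operator of any rank, the fitted data converge outside a set of codimension at least one, a bound attained for suitable operators. Convex energies need no exceptional set, even when the minimizer is not unique. Finally, we show that exceptional data do exist. With first-order differences, a suitable invertible operator, and a $C^\infty$ potential arbitrarily close to a convex one, ARTUR started from the null image can fail to converge.**

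## I. Introduction

In image reconstruction, an estimate is commonly obtained by minimizing a least-squares term plus a penalty on the differences between neighboring pixels. To keep edges sharp, the potential that defines the penalty must grow more slowly than a quadratic, and it is often nonconvex. Half-quadratic methods, which go back to Geman and Reynolds [12], replace this problem by a sequence of weighted least-squares problems.

Charbonnier, Blanc-Féraud, Aubert, and Barlaud [7] defined a class of edge-preserving potentials and an algorithm, ARTUR, that applies to all of them. Their main result [7, Theorem 3] states that the energies converge. It also states that the images converge if the potential is convex and the observation operator has full rank. The convergence of the images for the rest of the class was left open.

This question has received several partial answers. Nikolova and Ng [19] and Allain, Idier, and Goussard [3] studied convergence and rates for convex energies with a unique minimizer. For nonconvex energies, Delaney and Bresler [10] and Robini and Zhu [22] showed that the iterates approach the critical set, so that they converge when the critical points are isolated. The strongest results we know are those of Robini, Yang, and Zhu [21] and, for related algorithms, of Chouzenoux *et al.* [8] and Ochs *et al.* [20]. They assume a Kurdyka–Łojasiewicz (KL) inequality. This inequality holds for analytic or semialgebraic potentials, but does not follow from the conditions of [7].

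Our first contribution is a convergence theorem for the whole class of [7], without any KL or coercivity assumption. For an injective operator, it gives geometric convergence for almost all data, even if the potential is only $C^1$. For $C^\infty$ potentials, it bounds the dimension of the exceptional data. It then also covers operators of any rank, for which the conclusion concerns the fitted data.

Our second contribution is to show that, under the conditions of [7], convergence for *all* data is false. Smooth functions on which descent methods spiral are classical [1], and recent examples concern other algorithms [6], [23]. In those constructions a function of several variables can be chosen freely. Here the only nonquadratic ingredient is one function of one variable, which also determines the steps of the algorithm, and the initial image is prescribed.

Section II recalls the model and the algorithm. Section III states and discusses the convergence theorem, and Section IV presents the counterexamples. Conclusions are drawn in Section V, and the proofs are given in the appendices.

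## II. Half-Quadratic Reconstruction

### A. Energy and Potential Functions

Let $f\in\mathbb R^d$ be the image, $p\in\mathbb R^m$ the data, and $R$ the $m\times d$ observation matrix. The energy is

$$J(f)=\|p-Rf\|^2+\sum_k\varphi[(Df)_k].\tag{1}$$

In [7], the rows of $D$ are first-order differences. Unless otherwise stated, we allow any matrix. The regularization and scale parameters are absorbed into $\varphi$ and $D$.

We call $\varphi$ *edge-preserving* if it satisfies the following conditions.

a) $\varphi$ is even and $C^1$, with $\varphi(0)=0$.

b) The weighting function $b(t)=\varphi'(t)/2t$ extends continuously to $0$, with $b(0)=M<+\infty$.

c) $b$ is strictly decreasing on $[0,+\infty)$ and tends to $0$ at infinity.

These are equivalent to conditions (12a)–(12g) of [7]. We assume throughout that

$$\ker R\cap\ker D=\{0\},\tag{2}$$

which is necessary and sufficient for each step of the algorithm to have a unique solution.

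### B. The Algorithm

Define the positive definite matrix

$$A(f)=R^tR+D^t\operatorname{diag}\big[b((Df)_k)\big]D.$$

From an initial guess $f^0$, which is the null image in [7], ARTUR computes

$$(b^{n+1})_k=b\big((Df^n)_k\big),\qquad A(f^n)f^{n+1}=R^tp.\tag{3}$$

We write $J_n=J(f^n)$, $\Delta_n=f^{n+1}-f^n$, and $F(f)=A(f)f$. Since $\nabla J=2(F-R^tp)$, the iteration has the quasi-Newton form [18]

$$2A(f^n)\Delta_n=-\nabla J(f^n).\tag{4}$$

The following lemma, proved in Appendix A, combines the usual descent estimates with a known bound on weighted least-squares solutions [5].

*Lemma 1:* Let $\varphi$ be edge-preserving.

1) The iterates $f^n$, $n\ge1$, and all critical points of $J$ have norm at most $C_0\|p\|$, where $C_0$ depends only on $R$ and $D$.

2) We have $J\le J_n$ on the segment $[f^n,f^{n+1}]$. There are $a,a'>0$ such that, for all $n$,
$$J_n-J_{n+1}\ge a\|\Delta_n\|^2,\qquad\|\nabla J(f^n)\|\le a'\|\Delta_n\|.\tag{5}$$
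If the eigenvalues of all $A(f^n)$ lie in $[\mu,\mu']$, one may take $a=\mu$ and $a'=2\mu'$.

3) The set $\Omega$ of cluster points of $f^n$ is nonempty, compact, and connected. It consists of critical points at which $J$ equals $J_\infty=\lim J_n$.

## III. Convergence of the Algorithm

### A. Main Result

For fixed $\varphi$, $R$, and $D$, define the set of *exceptional data*

$$\mathcal E=\{p\in\mathbb R^m:\ Rf^n\text{ fails to converge for at least one }f^0\}.$$

When $R$ is injective, $Rf^n$ converges if and only if $f^n$ does, and then $Df^n$ and $b^n$ converge too. We denote Hausdorff dimension by $\dim$. A negative bound on it means that the set is empty.

*Theorem 1:* Let $\varphi$ be edge-preserving, and assume (2).

1) If $J$ is convex, in particular if $\varphi$ is convex, then $f^n$ converges to a minimizer of $J$ for every $f^0$.

2) If $R$ is injective, then for Lebesgue-almost every $p$ the following holds. For every $f^0$, there are a critical point $f^*$ and constants $C>0$ and $0<\varrho<1$ such that $\|f^n-f^*\|\le C\varrho^n$.

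3) If $R$ is injective and $\varphi$ is $C^\infty$, then $\dim\mathcal E\le m-2$.

4) If $\varphi$ is $C^\infty$, then $\dim\mathcal E\le m-1$, whatever the rank of $R$.

The proof is given in Appendix B.

### B. Remarks

First, the convex case is treated in [7], but the proof given there uses uniqueness of the minimizer and strict convexity of $\varphi$. Part 1 needs neither. Its proof rests on the fact that $A(f)$ is a Hessian. We use the associated Bregman distance, as is done for continuous flows in [4], and show that the decrease of $J$ absorbs the discretization error without any Lipschitz assumption on $b$.

Second, for $C^2$ potentials, part 2 would follow from the classical use of Sard's theorem to make critical points nondegenerate. Nonsmooth analogs are known for definable functions [9]. Under a)–c), however, $\nabla J$ need be neither definable nor locally Lipschitz. We use Minty's parametrization of a monotone graph (see [2]), which is available because $b$ decreases.

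Third, parts 3 and 4 do not proceed by showing that the critical points are isolated. Part 3 adapts a principle of Hale and Raugel [13], according to which a single degenerate direction cannot prevent convergence. In part 4, a change of data does not act along $\ker R$, and continua of critical points can persist on an open set of data. We show that, outside a set of codimension one, $Rf$ is constant on each such continuum. The argument uses the isotropy property familiar from generating functions of Lagrangian manifolds [14], without their nondegeneracy assumption.

Fourth, if $\varphi$ is real analytic, Lemma 1 and the theorem of Absil, Mahony, and Andrews [1] already give convergence for all data. Parts 3 and 4 are therefore of interest for the potentials to which such results do not apply.

Lastly, a limit need not be a local minimizer, although [7] suggests that this is likely. Take $\varphi(t)=t^2/(1+t^2)$, horizontal and vertical differences, and $f^0=0$. Let $R$ observe every pixel except one corner, whose neighbors are $i$ and $j$. By induction, the two weights at the corner stay equal, and its value is $(f_i^n+f_j^n)/2$. Since $|\varphi'|<2/3$, the limit satisfies $|f_i-p_i|<1$ and $|f_j-p_j|<1$. If $|p_i-p_j|>4$, both differences at the corner thus exceed $1$ in absolute value. There $\varphi''<0$, so changing the corner pixel lowers $J$.

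## IV. Limits of Convergence

The next theorem shows that the exceptional set cannot be removed from parts 2–4 of Theorem 1. It also shows that part 4 can be strengthened neither by replacing $Rf^n$ with $f^n$ nor by lowering the dimension.

*Theorem 2:*

1) Let $D$ consist of the horizontal and vertical first-order differences of an $N\times N$ image, with $N$ large enough. There are a convex $C^\infty$ edge-preserving potential $\varphi_0$ and an even function $\chi\in C_c^\infty(\mathbb R)$ with the following property. For every small $\varepsilon>0$, the potential $\varphi_0+\varepsilon\chi$ is edge-preserving, and there are an invertible $R$ and data $p$ such that, starting from $f^0=0$, none of $f^n$, $Rf^n$, $Df^n$, and $b^n$ converges.

2) There are a $C^\infty$ edge-preserving potential, matrices $R$ and $D$ satisfying (2), and a nonempty open set of data, for each of which $f^n$ fails to converge from some initial guess.

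3) For every $m\ge2$, there are a $C^\infty$ edge-preserving potential and matrices $R$ and $D$ satisfying (2) such that $\dim\mathcal E=m-1$.

The potential in part 1 is smooth and even, so it also satisfies the technical conditions (12h)–(12i) of [7]. Convexity is thus the only hypothesis of [7, Theorem 3] that fails, and it fails by an arbitrarily small amount. In parts 2 and 3, $D$ is built for the purpose and is not a first-order difference matrix.

The construction has three stages. We first build a sum of three functions, each of one polynomial variable, with a valley that winds infinitely often around a circle. We then add auxiliary variables until this sum becomes a quadratic form plus a separable term (Appendix C). Finally, we store the separable terms in disjoint intervals of a single potential, and use a rank-one term in $R^tR$ to send the first iterate into the valley (Appendix D).

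## V. Conclusion

We have examined whether the conditions for edge preservation suffice for ARTUR to converge. They do when the energy is convex. They also do for almost all data when the operator is injective, and the convergence is then geometric. They do not suffice for all data, even with a smooth and nearly convex potential. For smooth potentials and operators of any rank, the fitted data converge outside a set of codimension one, and this bound is optimal over general $R$ and $D$.

Two questions remain open. We do not know whether the bound $m-2$ for injective operators is attained. We also do not know whether the fitted data converge for almost all $p$ when $R$ is not injective and $\varphi$ is only $C^1$.

## Appendix A: Proof of Lemma 1

Let $G$ be the matrix obtained by stacking $R$ and $D$, let $\tilde p=(p,0)$, and let $W=\operatorname{diag}(1,\dots,1,b^{n+1})$. Then (3) reads $G^tWGf^{n+1}=G^tW\tilde p$. As in [5], Cramer's rule and the Cauchy–Binet formula give

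$$f^{n+1}=\frac{\sum_I(\det G_I)^2\det W_I\;G_I^{-1}\tilde p_I}{\sum_I(\det G_I)^2\det W_I},$$

where $I$ runs over the sets of $d$ linearly independent rows. Hence $\|f^{n+1}\|\le\max_I\|G_I^{-1}\|\,\|p\|$. Critical points are fixed points of (3), so part 1 follows.

Define

$$\gamma(t,t')=\int_t^{t'}2\tau\,[b(t)-b(\tau)]\,d\tau.$$

The integrand is odd in $\tau$, so the limits may be replaced by $|t|$ and $|t'|$. Condition c) then gives $\gamma\ge0$. Since $\varphi(t')-\varphi(t)=b(t)(t'^2-t^2)-\gamma(t,t')$, we have

$$J(f+v)=J(f)+\langle\nabla J(f),v\rangle+v^tA(f)v-\sum_k\gamma\big((Df)_k,(Df+Dv)_k\big).\tag{A1}$$

By (4), $J(f^n+\tau\Delta_n)\le J_n-\tau(2-\tau)\Delta_n^tA(f^n)\Delta_n$. With $\gamma_k^n=\gamma((Df^n)_k,(Df^{n+1})_k)$, we also get

$$J_n-J_{n+1}=\Delta_n^tA(f^n)\Delta_n+\sum_k\gamma_k^n.\tag{A2}$$

The sequence $f^n$ is bounded and $A$ is continuous and positive definite, which proves part 2. Since $J\ge0$, (5) gives $\Delta_n\to0$ and $\nabla J(f^n)\to0$. A bounded sequence whose steps tend to zero has a connected cluster set, which proves part 3. ∎

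We record two consequences. Put $\Lambda=\|R^tR+MD^tD\|$. If $f^*$ is critical, (A1) gives

$$J(f)-J(f^*)\le\Lambda\|f-f^*\|^2.\tag{A3}$$

Next, let a sequence $z^n$ satisfy (5) for a function $E$, with $E_n=E(z^n)\ge0$. We have the standard implication

$$E_n\le C\|\nabla E(z^n)\|^2\ \Longrightarrow\ \|z^{n+1}-z^n\|\le\frac{2a'\sqrt C}{a}\big(\sqrt{E_n}-\sqrt{E_{n+1}}\big).\tag{A4}$$

Indeed, $a\|z^{n+1}-z^n\|^2\le2\sqrt{E_n}(\sqrt{E_n}-\sqrt{E_{n+1}})$, and $\sqrt{E_n}\le a'\sqrt C\|z^{n+1}-z^n\|$.

## Appendix B: Proof of Theorem 1

**1) Convex energies.** Let $f^*\in\Omega$. It is critical, hence a minimizer. Put $u=Df^*$ and

$$V(f)=\tfrac12\|R(f-f^*)\|^2+\sum_k\int_{u_k}^{(Df)_k}b(\tau)(\tau-u_k)\,d\tau.$$

This function is continuous and vanishes at $f^*$. By (2), it is positive elsewhere. With $t=Df^n$ and $t'=Df^{n+1}$, direct expansion gives

$$V(f^{n+1})-V(f^n)=\langle A(f^n)\Delta_n,f^n-f^*\rangle+\tfrac12\Delta_n^tA(f^n)\Delta_n+\sum_kr_k,$$

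where

$$r_k=\int_{t_k}^{t_k'}[b(\tau)-b(t_k)](\tau-u_k)\,d\tau.$$

The first term equals $-\frac12\langle\nabla J(f^n),f^n-f^*\rangle$, which is nonpositive by convexity.

If $u_k=0$, then $r_k=-\gamma_k^n/2$. Suppose that $u_k\ne0$ and that $t_k$ and $t_k'$ lie within $|u_k|/2$ of $u_k$. On the interval of integration, $|\tau-u_k|\le|\tau|$, and $\tau[b(t_k)-b(\tau)]$ has constant sign. Hence $|r_k|\le\gamma_k^n/2$. By (A2), for every small $\delta>0$, the quantity

$$H_n=V(f^n)+\tfrac12(J_n-J_\infty)$$

therefore satisfies $H_{n+1}\le H_n$ whenever $f^n$ and $f^{n+1}$ lie within $2\delta$ of $f^*$.

Let $\mu>0$ be the minimum of $V$ on $\{\delta\le\|f-f^*\|\le2\delta\}$. Choose $n_0$ such that $\|f^{n_0}-f^*\|<\delta$, $H_{n_0}<\mu$, and $\|\Delta_n\|<\delta$ for $n\ge n_0$. By induction, $H_n<\mu$ and $\|f^n-f^*\|<\delta$ for all $n\ge n_0$. As $\delta$ is arbitrarily small, $f^n\to f^*$.

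**2) Geometric convergence.** Define $S(f)=(\Lambda+1)f-F(f)$. Then

$$S(f)=f+(\Lambda I-R^tR-MD^tD)f+D^t\omega(Df),$$

where $\omega(t)=t[M-b(t)]$ acts on each component. The function $\omega$ is continuous and nondecreasing. Thus $S$ is the gradient of a $1$-strongly convex $C^1$ function, and it is a homeomorphism of $\mathbb R^d$ with a $1$-Lipschitz inverse. Consequently,

$$Y=F\circ S^{-1}=(\Lambda+1)S^{-1}-\mathrm{id}$$

is Lipschitz.

Let $\mathcal N$ be the set where $Y$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula [11], $Y(\mathcal N)$ is a null set. Since $R^t$ is onto, $R^tp\notin Y(\mathcal N)$ for almost every $p$.

Fix such a $p$, any $f^0$, and $f^*\in\Omega$. We have $Y(S(f^*))=R^tp$, so $Y$ has an invertible derivative at $S(f^*)$. Since $S$ is continuous, for $f$ near $f^*$,

$$\|f-f^*\|\le\|S(f)-S(f^*)\|\le2C\|F(f)-R^tp\|=C\|\nabla J(f)\|.$$

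So $f^*$ is an isolated critical point. As $\Omega$ is connected, $f^n\to f^*$. By (A3) and (5), for large $n$,

$$J_n-J_\infty\le\Lambda\|f^n-f^*\|^2\le C'(J_n-J_{n+1}).$$

Comparing the outer terms shows that $J_n-J_\infty$ decays geometrically. The second inequality then gives the same for $\|f^n-f^*\|$.

For the remaining parts we use two facts.

- If a map from a manifold to a Euclidean space is $C^\infty$, the image of the set where its rank is at most $\nu$ has dimension at most $\nu$. This is the Sard–Federer theorem [11, Theorem 3.4.3].
- For a Borel set $B$, $\dim(B\times[0,1]^k)=\dim B+k$ [16, Theorem 8.10].

**3) Codimension two.** Suppose that $f^n$ does not converge, and let $f^*\in\Omega$. We claim that $\operatorname{rank}F'(f^*)\le d-2$.

Otherwise, some $d-1$ components of $\nabla J$, forming a map $\Gamma$, have independent gradients at $f^*$. Complete them by a linear form $\tau$ into local coordinates $(\tau,\Gamma)$. The critical points near $f^*$ lie on the axis $\Gamma=0$. A compact connected set with more than one point contains, in every neighborhood of each of its points, a compact connected subset with more than one point [17, Corollary 5.5]. Hence $\Omega$ contains a segment of this axis. Let $g$ be an interior point of the segment.

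For $f$ near $g$, the point $f'$ with coordinates $(\tau(f),0)$ belongs to $\Omega$, and $\|f-f'\|\le C\|\nabla J(f)\|$. By (A3),

$$J(f)-J_\infty\le\Lambda C^2\|\nabla J(f)\|^2$$

on a ball of center $g$ and some radius $\delta$. By (A4), as long as the iterates stay in this ball, the length traveled after time $n_0$ is at most $L\sqrt{J_{n_0}-J_\infty}$, with $L$ independent of $n_0$. Choose $n_0$ with $\|f^{n_0}-g\|+L\sqrt{J_{n_0}-J_\infty}<\delta$. The sequence then never leaves the ball and has finite length. This contradiction proves the claim.

In particular, $\mathcal E$ is empty if $d=1$. For $d\ge2$, since $R^tp=F(f^*)$, we get

$$R^t\mathcal E\subset B:=F(\{\operatorname{rank}F'\le d-2\}).$$

The set $B$ is $\sigma$-compact, and $\dim B\le d-2$. Its preimage under the surjection $R^t$ is linearly isomorphic to $B\times\mathbb R^{m-d}$. Hence $\dim\mathcal E\le m-2$.

**4) Arbitrary rank.** Put $\Phi(f,p)=F(f)-R^tp$, $Z=\Phi^{-1}(0)$, and $\Pi(f,p)=(p,Rf)\in\mathbb R^{2m}$. We first show that

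$$\dim\Pi(Z)\le m.\tag{B1}$$

For $I\subset\{1,\dots,d\}$, let $Z_I$ be the set where the components $\Phi_i$, $i\in I$, vanish and have independent differentials. It is a $C^\infty$ submanifold of $\mathbb R^{d+m}$. At a point of $Z$, choose $I$ so that the $d\Phi_i$, $i\in I$, form a basis of the span of all the $d\Phi_i$. The point then lies in $Z_I$, and the tangent space of $Z_I$ there is

$$\mathcal T=\{(v,w):F'(f)v=R^tw\}.$$

The matrix $F'(f)=\frac12\nabla^2J(f)$ is symmetric. So for $(v,w)$ and $(v',w')$ in $\mathcal T$,

$$\langle w,Rv'\rangle=\langle F'(f)v,v'\rangle=\langle w',Rv\rangle.$$

This says that $\Pi(\mathcal T)$ is orthogonal to its image under the isometry $(y,y')\mapsto(y',-y)$ of $\mathbb R^{2m}$. Its dimension is therefore at most $m$. Applying the Sard–Federer theorem to the finitely many maps $\Pi|_{Z_I}$ gives (B1).

For an index $i$ and a nontrivial compact interval $T$ with rational endpoints, let $B_{i,T}$ be the set of $p$ such that every element of $T$ equals $(Rf)_i$ for some critical point $f$. This set is closed by part 1 of Lemma 1. The product $B_{i,T}\times T$ lies in a linear projection of $\Pi(Z)$, so $\dim B_{i,T}\le m-1$.

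If $p\in\mathcal E$, then for some $f^0$ the set $R\Omega$ is connected and has more than one point. One of its coordinates covers an interval, so $p$ belongs to one of the countably many sets $B_{i,T}$. Hence $\dim\mathcal E\le m-1$. ∎

## Appendix C: Construction of Spiral Energies

**A planar function.** For $0<t\le1$, define real functions $g_0,g_1,g_2$ by

$$g_1(t)+\mathrm i\,g_2(t)=\int_0^t\tau^{-6}e^{-1/\tau+\mathrm i/\tau^2}d\tau,\qquad g_0(t)=2e^{-1/t}-g_1(t)-g_2(t).$$

Set them to zero for $t\le0$, and extend them to elements of $C_c^\infty(\mathbb R)$. For $x\in\mathbb R^2$, put $s=s(x)=\|x\|^2-1$ and

$$P_0=s,\quad P_1=s+s^6x_1,\quad P_2=s+s^6x_2,\qquad U(x)=\sum_{j=0}^2g_j(P_j(x)).$$

On the closed unit disk all $P_j$ are nonpositive, so $U=0$ there.

For small $s>0$, let $\theta$ be the polar angle of $x$, and put $\psi=s^{-2}-\theta$. Taylor's formula gives

$$U=e^{-1/s}\big[2+\sqrt{1+s}\,\cos\psi\big]+\rho,\tag{C1}$$

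where

$$\rho=\sum_{j=1}^2s^{12}x_j^2\int_0^1(1-\tau)\,g_j''(s+\tau s^6x_j)\,d\tau.$$

We have $g_j''(t)=O(t^{-9}e^{-1/t})$ and $g_j'''(t)=O(t^{-12}e^{-1/t})$. In the coordinates $(s,\theta)$, it follows that $\rho$ and $\partial_\theta\rho$ are $O(s^3e^{-1/s})$, and that $\partial_s\rho=O(e^{-1/s})$. The vector field $X=\partial_s-2s^{-3}\partial_\theta$ satisfies $X\psi=0$. Hence

$$XU=e^{-1/s}\big[s^{-2}(2+\sqrt{1+s}\,\cos\psi)+O(1)\big],$$

which is positive for small $s$. We can thus fix $s_0\in(0,1)$ such that

$$\nabla U\ne0\quad\text{and}\quad0<U\le\tfrac34s^8\qquad\text{for }0<s\le s_0.\tag{C2}$$

**Spiral functions.** Let $E(z)$ be a $C^\infty$ function on a Euclidean space whose first two coordinates form $x$. We call $E$ *spiral* if there are constants $\eta,C>0$ and a compact set $K\subset\{s(x)\le s_0\}$ such that:

i) $K$ is a relatively open subset of $\{E\le\eta\}$;

ii) on $K$, we have $0\le E-U(x)\le C\|\nabla E\|^2$ and $\|\nabla U(x)\|\le C\|\nabla E\|$;

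iii) every $x$ with $s(x)>0$ small enough is the projection of a point of $K$ at which $E=U(x)$.

By i), a continuous path that starts in $K$ and along which $E\le\eta$ stays in $K$. Changing $E$ outside a neighborhood of $K$ preserves i)–iii). The function $U$ itself is spiral, with $0<\eta<\min_{s=s_0}U$ and $K=\{s\le s_0,\ U\le\eta\}$.

*Lemma 2:* Let $E$ be spiral and let $a,a'>0$. There is $\bar s>0$ with the following property. Suppose that a sequence $z^n\in K$, $n\ge1$, satisfies (5) for $E$, and that $0<s(x^1)\le\bar s$ and $E(z^1)\le s(x^1)^8$. Then its first coordinate $x_1^n$ does not converge.

*Proof:* Write $s_n=s(x^n)$ and $E_n=E(z^n)\ge0$. Call an index $n$ *steep* if $U(x^n)\le\frac34E_n$. For such an index, ii) gives $E_n\le4C\|\nabla E(z^n)\|^2$, so (A4) applies. Every step, steep or not, has length at most $\sqrt{E_n/a}$. Hence there is $L$, depending only on $C$, $a$, and $a'$, such that

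$$|s_j-s_i|\le L\sqrt{E_i}\quad\text{if }i\le j\text{ and all }n\text{ with }i<n<j\text{ are steep}.\tag{C3}$$

Choose $\bar s$ with $L\bar s^3\le1/2$. Given $n$, let $i\le n$ be the last index such that $s_i>0$ and $E_i\le s_i^8$. The indices between $i$ and $n$ are steep, by (C2) and because $U=0$ where $s\le0$. Thus

$$|s_n-s_i|\le LE_1^{3/8}E_i^{1/8}\le s_i/2.$$

Since $E_n\le E_i$, we obtain

$$s_n>0\quad\text{and}\quad E_n\le(2s_n)^8\qquad\text{for all }n.\tag{C4}$$

By (5), the steps and $\nabla E(z^n)$ tend to zero. By ii) and (C2), $s_n\to0$. The cluster set of $x^n$ is therefore a connected subset of the unit circle.

Suppose that $x_1^n$ converges. This cluster set then has at most two points, hence exactly one, and we may choose convergent polar angles $\theta_n$. The phase $\psi_n=s_n^{-2}-\theta_n$ tends to $+\infty$. In the situation of (C3), (C4) gives $|s_j-s_i|\le16Ls_i^4$, so that $s_j^{-2}-s_i^{-2}=O(s_i)$. Hence

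$$\psi_j-\psi_i\to0\quad\text{as }i\to\infty,\text{ uniformly over the pairs in (C3)}.\tag{C5}$$

In particular, $\psi_{n+1}-\psi_n\to0$.

For a large integer $\nu$, let $j$ and $l$ be the first indices at which $\psi_n\ge2\pi\nu+\pi$ and $\psi_n\ge2\pi\nu+2\pi$, respectively. Let $i$ be the last index before $j$ with $\psi_i\le2\pi\nu+\pi/2$. Then $\cos\psi_n<0$ for $i<n<j$, while $\cos\psi_l\to1$ and $i\to\infty$ as $\nu\to\infty$.

At all these indices, $s_n^{-2}=2\pi\nu+O(1)$. So $e^{-1/s_n}=(1+o(1))h$, where $h=e^{-\sqrt{2\pi\nu}}$. For $i<n<j$, (C1) now gives

$$U(x^n)\le(2+o(1))h,\qquad E_n\ge E_l\ge U(x^l)=(3+o(1))h.$$

For large $\nu$, all these $n$ are therefore steep. But $\psi_j-\psi_i\ge\pi/2$, which contradicts (C5). ∎

*Lemma 3:*

1) For each $\alpha\in\{0,1\}$, there is a spiral function on $\mathbb R^5$ of the form
$$E(z)=\alpha z_1^2+\sum_{k=1}^qh_k(\ell_k(z)),\tag{C6}$$
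where $h_k\in C_c^\infty(\mathbb R)$, and the linear forms $\ell_k$ are pairwise nonproportional and span the dual space.

2) There is $q$ such that, for every $d\ge q+6$, there is a spiral function of $\zeta=(\zeta',\zeta_d)\in\mathbb R^d$ of the form
$$E(\zeta)=\Theta(\zeta')+\zeta_d^2+\sum_{k=1}^qe_k(u_k).\tag{C7}$$
Here $\Theta$ is a positive definite quadratic form, $u_1,\dots,u_q$ are distinct coordinates of $\zeta'$, and $e_k\in C_c^\infty(\mathbb R)$. The points in iii) can be taken with $\zeta_d=0$.

*Proof:* We use a sup-convolution that an inf-convolution undoes, in the manner of Lasry and Lions [15]. For $g\in C_c^\infty(\mathbb R)$ and $\kappa>2\sup|g''|$, put

$$\tilde g(w)=\max_t\,[g(t)-\kappa(w-t)^2].$$

The maximizer is given by $w=t-g'(t)/2\kappa$. This relation is a diffeomorphism of $\mathbb R$, equal to the identity outside the support of $g$. Thus $\tilde g\in C_c^\infty(\mathbb R)$, $\tilde g'(w)=g'(t)$, and $|\tilde g''|\le2\kappa/3$. For each $t$, the function $w\mapsto\kappa(w-t)^2+\tilde g(w)$ has second derivative at least $\kappa$. Its minimum is $g(t)$, attained at $w=t-g'(t)/2\kappa$.

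Let $E(z)=E^\circ(z)+g(P(z))$ be spiral, with $P$ smooth. We claim that its *lift*

$$\hat E(z,w)=E^\circ(z)+\kappa(w-P(z))^2+\tilde g(w)$$

is spiral, with $\hat K=\{z\in K,\ \hat E\le\eta\}$. This set is compact. Properties i) and iii) hold because $\min_w\hat E=E$. If $w^*(z)$ is the minimizer, strong convexity gives

$$|w-w^*|\le|\partial_w\hat E|/\kappa,\qquad0\le\hat E-E\le|\partial_w\hat E|^2/\kappa.$$

Moreover,

$$\nabla E(z)=\nabla_z\hat E(z,w^*)=\nabla_z\hat E(z,w)+2\kappa(w-w^*)\nabla P(z).$$

So $\|\nabla E\|\le C'\|\nabla\hat E\|$ on $\hat K$, and ii) follows. The case $g=P=0$, $\kappa=1$, shows that adding the square of a new variable also preserves the spiral property.

Lifting the three terms of $U$ gives a spiral function of $z=(x,w_0,w_1,w_2)$, equal to a polynomial plus $\sum_j\tilde g_j(w_j)$. Every polynomial is a linear combination of powers of linear forms. Apply this to the polynomial minus $\alpha z_1^2$. Merge the terms whose forms are proportional, and add zero terms if needed so that the forms span. Then cut off each function of one variable outside a neighborhood of $\ell_k(K)$. This gives (C6).

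Next, take $\alpha=0$, lift the $q$ terms of (C6) with new variables $u_k$, and add $\|v\|^2+\zeta_d^2$ with $v\in\mathbb R^{d-q-6}$. For $\zeta'=(z,u,v)$, the form

$$\Theta(\zeta')=\kappa\sum_k(u_k-\ell_k(z))^2+\|u\|^2+\|v\|^2$$

is positive definite. We obtain (C7) by taking for $e_k$ the function $\tilde h_k(t)-t^2$, cut off in the same way. ∎

## Appendix D: Proof of Theorem 2

Let $\varphi_0(0)=\varphi_0'(0)=0$. Let $\varphi_0''$ be a multiple of $e^{-1/(1-t^2)}$ on $(-1,1)$ and zero elsewhere, normalized so that $\varphi_0'(t)=1$ for $t\ge1$. The weighting function is $\frac12\int_0^1\varphi_0''(\tau t)\,d\tau$. It is strictly decreasing on $[0,+\infty)$ and equals $1/2t$ for $t\ge1$. So $\varphi_0$ is convex and edge-preserving.

Let $\chi$ be even, smooth, and compactly supported in $\{|t|>1\}$. Since $1/2t$ has a negative derivative, $\varphi_0+\varepsilon\chi$ is edge-preserving for small $\varepsilon$, with the same $M$.

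**1) First-order differences and the null initial image.** Take $E$ as in (C7), with $d=N^2$, and let $\mathcal B$ be an open ball containing $K$. Each row of $D$ corresponds to a pair of adjacent pixels. For large $N$, we can select a pixel $o$ and $q$ disjoint pairs that avoid it. We number these pairs $1,\dots,q$.

Let $f^\flat$ be an image whose values are $2,4,\dots,2^d$, with the smallest at $o$. Changing the signs of rows of $D$ affects neither $J$ nor the algorithm. We may therefore assume that the entries of $Df^\flat$ are distinct positive integers. For $T\ge2$ so large that all $e_k$ are supported in $(-T/2,T/2)$, put

$$\bar f=Tf^\flat,\qquad\chi(t)=\sum_{k=1}^qe_k\big(|t|-(D\bar f)_k\big),\qquad\varphi=\varphi_0+\varepsilon\chi.$$

Let $\mathbf 1$ be the vector of ones. If $f=\bar f+\xi$ with $\|D\xi\|_\infty<T/2$, then

$$\sum_k\varphi[(Df)_k]=\text{const}+\langle\mathbf 1,D\xi\rangle+\varepsilon\sum_{k=1}^qe_k\big((D\xi)_k\big).\tag{D1}$$

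Choose linear coordinates $\zeta'(\xi)$ on the $d-1$ pixel values other than $\xi_o$, such that $u_k=(D\xi)_k$ for $k\le q$. Let $Q_0$ be the symmetric $d\times d$ matrix of the form $\Theta(\zeta'(\xi))$.

*Choice of the first iterate.* Let $\varepsilon,\sigma\in(0,1]$, and let $(\zeta'_*,0)$ be a point of $K$. The estimates in this step are uniform in these three choices. Define

$$r(\xi)=\tfrac12D^t\mathbf 1-MD^tD(\bar f+\xi)-\varepsilon Q_0\xi=Tr^\flat+O(1+\|\xi\|),$$

where $r^\flat=-MD^tDf^\flat$. Since $f^\flat$ has a strict minimum at $o$, we have $r^\flat_o>0$.

On the line $\zeta'(\xi)=\zeta'_*$, only $\xi_o$ varies, and the other values are uniformly bounded. Hence there is $\beta>0$ such that, on this line, $\langle r^\flat,\xi\rangle\ge1$ at $\xi_o=\beta$ and $\langle r^\flat,\xi\rangle\le-1$ at $\xi_o=-\beta$. For large $T$, the intermediate value theorem gives $\xi^1$ with

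$$\zeta'(\xi^1)=\zeta'_*,\qquad|\xi^1_o|\le\beta,\qquad\langle r(\xi^1),\xi^1\rangle=\sigma.$$

Write $r=r(\xi^1)$. For large $T$, we have $r_o\ge Tr_o^\flat/2$ and $\|r\|\le2T\|r^\flat\|$. Therefore

$$\zeta_d=\langle r,\xi\rangle/\sqrt{\varepsilon\sigma}$$

completes $\zeta'$ into linear coordinates $\zeta$ on $\mathbb R^d$. Solving for $\xi_o$ shows that $\|\xi\|\le C_1\|\zeta\|$, with $C_1$ independent of $T$, $\varepsilon$, $\sigma$, and $\zeta'_*$. We now fix $T$ so large that, in addition, $\|D\xi\|_\infty<T/2$ for $\zeta\in\mathcal B$. This fixes $\chi$. We then fix any $\varepsilon$ small enough for $\varphi$ to be edge-preserving.

*Choice of $R$ and $p$.* Put $Q=\varepsilon Q_0+rr^t/\sigma$. Then $\xi^tQ\xi=\varepsilon[\Theta(\zeta')+\zeta_d^2]$, so $Q$ is positive definite. Define

$$R=Q^{1/2},\qquad R^tp=Q\bar f+\tfrac12D^t\mathbf 1.$$

By (D1), the terms linear in $\xi$ cancel, and

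$$J(\bar f+\xi)=\text{const}+\varepsilon E(\zeta)\qquad\text{for }\zeta\in\mathcal B.\tag{D2}$$

Also, $Q\xi^1=\varepsilon Q_0\xi^1+r$. By the definition of $r$, this is

$$(Q+MD^tD)(\bar f+\xi^1)=R^tp.$$

Since $A(0)=Q+MD^tD$, the first iterate from $f^0=0$ is exactly $\bar f+\xi^1$. Its coordinates are $\zeta^1=(\zeta'_*,\sqrt{\sigma/\varepsilon})$.

*Failure of convergence.* For all $f$ and $\xi$,

$$\Theta(\zeta')+\zeta_d^2\le\varepsilon^{-1}\xi^tA(f)\xi\le\Theta(\zeta')+\zeta_d^2+\varepsilon^{-1}M\|D\|^2C_1^2\|\zeta\|^2.$$

Relations (4) and (A2) keep their form under a linear change of coordinates. So $J/\varepsilon$ satisfies (5) in the coordinates $\zeta$, with constants $a,a'$ independent of $\sigma$ and $\zeta'_*$. Let $\bar s$ be given by Lemma 2 for these constants.

By iii), choose $(\zeta'_*,0)\in K$ at which $E=U(x)$, $0<s\le\bar s$, and $s^8\le\eta$. Take $\sigma=\varepsilon s^8/4$. By (C2), $E\le s^8$ on the segment from $(\zeta'_*,0)$ to $\zeta^1$, so $\zeta^1\in K$. By (D2), property i), and part 2 of Lemma 1, the polygonal path through the later iterates stays in $K$. Lemma 2 shows that $f^n$ does not converge.

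Since $R$ is invertible, $Rf^n$ does not converge. If $b^n$ converged, then $f^n=(Q+D^t\operatorname{diag}[b^n]D)^{-1}R^tp$ would converge. So $b^n$ does not converge, and by (3) neither does $Df^n$.

**2) and 3) Noninjective operators.** Take $E$ as in (C6), and let the unknown be $f=(z,c)\in\mathbb R^5\times\mathbb R$. Define the injective operator

$$Df=\Big(\ell_1(z),\dots,\ell_q(z),\ c-\sum_k\ell_k(z)\Big).$$

The forms are pairwise nonproportional. After replacing some pairs $(\ell_k,h_k(t))$ by $(-\ell_k,h_k(-t))$, we can thus find $f^\flat$ such that the entries of $Df^\flat$ are positive and distinct. Define $\bar f=(\bar z,\bar c)=Tf^\flat$, $\chi$, and $\varphi$ as above, with $h_k$ in place of $e_k$. For large $T$, and for $f-\bar f$ in any prescribed bounded set,

$$\sum_k\varphi[(Df)_k]=\text{const}+c+\varepsilon\sum_kh_k(\ell_k(z-\bar z)).$$

If $\alpha=0$, let $Rf=c$. If $\alpha=1$, let $Rf=(c,\sqrt\varepsilon\,z_1)$ and $p_2=\sqrt\varepsilon\,\bar z_1$. In both cases, let $p_1$ be any number with $|p_1-\frac12-\bar c|<1$, and put $w=(c-p_1+\frac12)/\sqrt\varepsilon$. Fixing $T$ large and then $\varepsilon$ small, we obtain

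$$J(f)=\text{const}+\varepsilon\,[E(z-\bar z)+w^2]$$

on a neighborhood of the compact set of the spiral function $E+w^2$.

On that set, $A(f)$ is bounded and uniformly positive definite. Choose an initial guess as in iii), with $s>0$ small. As before, the iterates stay in the compact set, and Lemma 2 shows that $z_1^n$ does not converge.

For $\alpha=0$, this holds on an open interval of data, which proves part 2. For $\alpha=1$, the sequence $Rf^n$ does not converge, so $\mathcal E\subset\mathbb R^2$ contains a segment. Append $m-2$ unknowns that are observed directly and do not enter $D$. Then $\mathcal E$ contains the product of this segment with $\mathbb R^{m-2}$. With part 4 of Theorem 1, this gives $\dim\mathcal E=m-1$. ∎
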